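# GARCH Driven by GARCH Noise: Exact Tails and the Limit of the Max-Correlation Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a GARCH process whose innovation is itself GARCH(1,1). Such a process is one of the null designs on which Hill and Motegi (2020) try their max-correlation test. The class also contains a rolling window GARCH-MIDAS model, which is known to have no moments. We assume a negative Lyapunov exponent, a positive first ARCH coefficient, Kesten's condition for the noise, and shocks with a regular symmetric density. We prove
$$P(y_t^2>x)\sim C(\ln x)^{1/4}\exp\{-2\sqrt{I\ln x}\},$$
with formulas for $C$ and $I$. The rate $I$ depends on the noise alone. One burst asymptotically carries the whole sum of squares, and the sample correlogram converges in law, in the supremum norm over all lags, to a random limit. If the block size grows faster than $(\ln n)^2$ and slower than $n$, the dependent wild bootstrap p-value with Gaussian multipliers converges to $0.317\ldots$. This holds for any nonrandom maximum lag, and for automatic selection among $o(n/\ln n)$ lags.

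## 1 Introduction

We determine the tail and the sample correlogram of a GARCH process driven by GARCH noise. The model is
$$e_t=\nu_tw_t,\qquad w_t^2=1+ae_{t-1}^2+bw_{t-1}^2,\tag{1}$$
$$y_t=\sigma_te_t,\qquad \sigma_t^2=\omega+\sum_{i=1}^p(\alpha_iy_{t-i}^2+\beta_i\sigma_{t-i}^2),\tag{2}$$
where $\nu_t$ is iid. The unit intercept in (1) is only a choice of scale.

Hill and Motegi (2020) simulate (1)–(2) with $p=1$ as their Scenario #5 with a GARCH error. Each recursion there has persistence $0.7$, and $e_t$ has eight moments. Yet their bootstrapped test almost never rejects. They leave stationarity open and suspect that the fourth moment is infinite. This raises a question: what is the tail of this process, and what do the max-correlation and its bootstrapped p-value converge to?

The mechanism behind the answer is simple. The process $\ln w_t^2$ behaves like a reflected random walk with negative drift. While it is high, $\sigma_t^2$ is multiplied by roughly $w_t^2$ each period, so $\ln\sigma_t^2$ rises by the *area* under an excursion of the walk. An excursion of length $\ell$ has probability exponentially small in $\ell$, but can have area of order $\ell^2$. This produces the square root of $\ln x$.

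The closest earlier work is Francq, Kandji and Zakoïan (2024). With all $\beta_i=0$, (1)–(2) is a version of the GARCH-MIDAS model of Engle, Ghysels and Sohn (2013), with a long-run component that is affine in rolling realized variance. Francq et al. prove that stationary GARCH-MIDAS processes have no moments of any small order. See also Kandji (2023) on recursions with dependent inputs. The absence of moments is therefore their discovery. We go on to an asymptotic equivalent for the tail, including its constant, and to limit theory for the sample. We know of no earlier determination even of the logarithmic order of this tail.

With iid innovations, GARCH tails follow a power law (Kesten, 1973; Goldie, 1991; Basrak, Davis and Mikosch, 2002). Roitershtein (2007) and Collamore (2009) obtain power laws for classes of Markov-dependent coefficients. Dyszewski (2016) obtains slowly varying tails from iid inputs that already have such tails. Here they arise from Gaussian shocks and two contracting recursions.

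Random limits of sample correlations are known for GARCH with infinite variance (Davis and Mikosch, 1998; Mikosch and Stărică, 2000), and random limits of the wild bootstrap are known for heavy tailed means (Cavaliere, Georgiev and Taylor, 2013). Those limits involve infinitely many extremes. In our model only one cluster survives, as in Darling's (1952) theorem for iid sums, and this makes the p-value degenerate.

Two ideas in the proofs are borrowed. Duffy and Meyn (2014) find the logarithmic asymptotics of excursion areas, and Perfilev and Wachtel (2018) find exact asymptotics for integer-valued walks by a time-dependent change of measure. We adapt that change of measure to (1). The passage from one excursion to the stationary tail follows the single big jump principle (Veraverbeke, 1977), which we prove here for dependent matrix products.

Section 2 gives the assumptions and the tail. Section 3 treats the correlogram, Section 4 the test, and Section 5 concludes. All theorems are proved in Appendix A.

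We write $f\sim g$ if $f/g\to1$, and $x^+=\max(x,0)$. The constants $c,C>0$ may change from line to line.

## 2 The Stationary Tail

### 2.1 Assumptions

Put $A_t=a\nu_t^2+b$ and $\Lambda(s)=\ln E[A_t^s]$.

**Assumption 1 (noise).**

*a.* $\nu_t$ is iid with a symmetric, bounded, continuous and strictly positive density.

*b.* $a,b>0$. There is $\kappa>0$ with $\Lambda(\kappa)=0$, and $\Lambda(s)<\infty$ for some $s>\kappa$.

**Remark 1.** For Gaussian or Student $t$ shocks, Assumption 1 holds whenever $a,b>0$ and $E\ln A_t<0$.

Let $B_t$ be the $p\times p$ matrix with first column $(\alpha_ie_t^2+\beta_i)_{i=1}^p$, ones on the superdiagonal and zeros elsewhere. With $\iota=(1,0,\dots,0)'$, recursion (2) becomes
$$V_t=\omega\iota+B_tV_{t-1},\qquad \sigma_{t+1}^2=V_{t,1}.\tag{3}$$
Define $\gamma=-\lim_kk^{-1}E\ln\|B_k\cdots B_1\|$.

**Assumption 2 (outer recursion).** $\omega>0$, $\alpha_1>0$, all $\alpha_i,\beta_i\ge0$, $\alpha_p+\beta_p>0$, and $\gamma>0$.

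Backward iteration then gives the unique strictly stationary solution (Bougerol and Picard, 1992). We work with that solution.

**Remark 2.** Up to the scale of $y_t$, the Hill–Motegi design has standard normal $\nu_t$, $a=0.2$, $b=0.5$, $\alpha_1=0.06$ and $\beta_1=0.5$. Jensen's inequality gives $\gamma\ge-\ln0.7$. Also $E[A_t^4]=0.7505<1<E[A_t^5]$, so $4<\kappa<5$. Both assumptions hold.

### 2.2 Main Result

Under Assumption 1, $P(w_t^2>x)\sim C_0x^{-\kappa}$ (Kesten, 1973; Goldie, 1991), where
$$C_0=\frac{E[(1+A_tw_t^2)^\kappa-(A_tw_t^2)^\kappa]}{\kappa\Lambda'(\kappa)}\in(0,\infty).$$
Put $\mu_0=-\Lambda'(0)>0$ and $\mu_1=\Lambda'(\kappa)>0$, and define
$$I=-\int_0^\kappa\Lambda(s)\,ds,\qquad J=\int_0^\kappa\frac{E[A_t^s\ln(\alpha_1\nu_t^2)]}{E[A_t^s]}\,ds,\qquad c_*=\frac{\kappa C_0e^J\sqrt{\mu_0\mu_1}}{2\sqrt\pi\,I^{1/4}}.$$

**Theorem 2.1.** *Under Assumptions 1 and 2, as $x\to\infty$,*
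$$P(y_t^2>x)\sim P(\sigma_t^2>x)\sim\frac{c_*}{\gamma\sqrt I}\,(\ln x)^{1/4}\exp\{-2\sqrt{I\ln x}\}.$$

**Remark 3.** The outer recursion enters only through the factor $\alpha_1^\kappa/\gamma$. An arbitrarily small $\alpha_1>0$ gives the same rate of decay as a large one.

**Remark 4.** It follows that $E\exp\{c\sqrt{(\ln y_t^2)^+}\}<\infty$ exactly when $c<2\sqrt I$. In particular, the process in Remark 2 is conditionally symmetric but not integrable.

## 3 The Sample Correlogram

Let $\mathbb S$ be the space of real null sequences with the supremum norm. For a nonzero square summable sequence $Y$, define $\rho(Y)\in\mathbb S$ by
$$\rho(Y)(h)=\sum_tY_tY_{t+h}\Big/\sum_tY_t^2,\qquad h\ge1.$$
The sample correlogram $\hat\rho_n$ is $\rho$ applied to $(y_1,\dots,y_n)$ padded with zeros.

To describe its limit, run (1)–(2) with $\omega=0$, starting from $w_1^2=e^x$, $\sigma_1^2=1$, and $y_t=\sigma_t=0$ for $t\le0$. Call the output $Y^x$. This is a single burst, and it is almost surely square summable. Finally, define $u_n$ by
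$$n\,c_*u_n^{-1/4}\exp\{-2\sqrt{Iu_n}\}=1,$$
so that $u_n\sim(\ln n)^2/(4I)$.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold.*

*a. As $x\to\infty$, $\rho(Y^x)$ converges in law in $\mathbb S$ to a random sequence $\mathcal R$. Each $\mathcal R(h)$ is symmetric and has no atoms.*

*b. With $\mathcal G$ standard Gumbel and independent of $\mathcal R$,*
$$\Big(\sqrt{I/u_n}\,\big\{\ln\max_{t\le n}y_t^2-u_n\big\},\ \hat\rho_n\Big)\overset d\to(\mathcal G,\mathcal R)\quad\text{in }\mathbb R\times\mathbb S.$$

*c. For some random times $d_n$, the fraction of $\sum_{t=1}^ny_t^2$ contributed by $d_n<t\le d_n+u_n$ tends to one in probability.*

**Remark 5.** The signs of $y_t$ are iid and independent of the magnitudes. Nevertheless no sample correlation tends to zero.

## 4 The Max-Correlation Test

We consider the test of Hill and Motegi (2020) with unit weights and no filter, as in their design. The statistic is
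$$\hat{\mathcal T}_n(\mathcal L)=\sqrt n\max_{1\le h\le\mathcal L}|\hat\rho_n(h)|.$$
Split the sample into consecutive blocks of size $b_n$. Draw iid $\xi_j$ with mean zero and unit variance, independently of the data, and set $\varphi_t=\xi_j$ on block $j$. The bootstrapped statistic replaces $\hat\rho_n(h)$ by
$$\hat\rho_n^{(dw)}(h)=\frac{\sum_{t=h+1}^n\varphi_t\{y_ty_{t-h}-n^{-1}\sum_{s=h+1}^ny_sy_{s-h}\}}{\sum_{t=1}^ny_t^2}.$$
The p-value $\hat p_n$ is the fraction of $M_n\to\infty$ bootstrapped statistics that are at least as large as the observed one.

We allow two choices of lag. The first is any nonrandom $\mathcal L_n\in\{1,\dots,n-1\}$. The second is their automatic lag, which maximizes $\hat{\mathcal T}_n(\mathcal L)-\mathcal P_n(\mathcal L)$ over $1\le\mathcal L\le\bar{\mathcal L}_n$, where we take $\bar{\mathcal L}_n=o(n/\ln n)$. The penalty $\mathcal P_n(\mathcal L)$ is $\sqrt{\mathcal L\ln n}$ or $\sqrt{2\mathcal L}$, depending on the data. The automatic lag may be kept, or selected again in each bootstrap draw.

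**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Suppose $b_n/(\ln n)^2\to\infty$, $b_n/n\to0$ and $P(|\xi_1|=1)=0$. For either choice of lag,*
$$\hat p_n\overset p\to P(|\xi_1|>1).$$
*With Gaussian multipliers, the rejection probability therefore tends to zero at every nominal level below $P(|N(0,1)|>1)=0.317\ldots$.*

**Remark 6.** The choices $b_n\approx\sqrt n$ and $\bar{\mathcal L}_n\approx10\sqrt n/\ln n$ of Hill and Motegi are covered. At the 10% level they report rejection frequencies $.012$, $.015$, $.006$ and $.002$ for $n=100,250,500,1000$. These point in the direction of Theorem 4.1. Our asymptotics run on the scale $\ln n$, so we do not offer them as a numerical approximation at those sample sizes.

## 5 Conclusion

Feeding GARCH noise into a second GARCH recursion replaces Kesten's power law by an explicit slowly varying tail. A long sample is then dominated by one burst. The burst fits inside one bootstrap block, so resampling merely multiplies the correlogram by one random number. Both the random correlogram and the constant p-value follow from this.

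## A Appendix: Proofs

**Notation.** Put $W_t=w_{t+1}^2$, $X_t=\ln W_t\ge0$, $\eta_t=\ln A_t\ge\ln b$, $S_t=\eta_1+\dots+\eta_t$ and $\theta=2\sqrt I$. Note that $b<1$, and
$$W_t=1+A_tW_{t-1},\qquad e_t^2=\nu_t^2W_{t-1}=(W_t-1-bW_{t-1})/a.$$
We write $P_x$ for the law given $X_0=x$.

We have $B_t=\alpha_1e_t^2Q+B^0$ with constant matrices and $Q^2=Q$. Choose an operator norm with $\|Q\|=1$. For $s\le t$ put
$$\Sigma(s,t)=\ln\|B_t\cdots B_{s+1}\|,\qquad G(s,t)=(B_t\cdots B_{s+1})_{11}.$$
Then $\Sigma$ is subadditive, $G(s,t)\ge G(s,d)G(d,t)$ for $s\le d\le t$, and
$$\|B_t\|\le\alpha_1e_t^2+C\le CW_t,\qquad \prod_{j=s+1}^t\alpha_1e_j^2\le G(s,t)\le Ce^{\Sigma(s,t)},\qquad \sigma_{t+1}^2=\omega\sum_{s\le t}G(s,t).\tag{A.1}$$
Each $e_t^2$, $t\ge1$, increases with $X_0$. Hence, if $F$ is nondecreasing in $(e_t^2)_{t\ge1}$,
$$\sup_{x\le K}P_x(F>z)\le\frac{P(F>z)}{P(X_0\ge K)}\le Ce^{\kappa K}P(F>z).\tag{A.2}$$

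**Standard results.** We use the following three facts.

(F1) The chain $W_t$ is geometrically ergodic. Indeed, $E[W_1^s\mid W_0]\le1+e^{\Lambda(s)}W_0^s$ for $0<s<\min(1,\kappa)$. For large $L$, the transition densities from $[1,L]$ are bounded below on $[2+bL,3+bL]\subset[1,L]$. So Meyn and Tweedie (1993, Theorem 15.0.1) applies. The signs of $\nu_t$ are iid and independent of the chain, so $(W_t,\nu_t)$ is geometrically $\beta$-mixing. Moreover, if changing one argument changes $F(W_0,\dots,W_k)$ by at most $D$, then
$$P(|F-EF|>z)\le2\exp\{-cz^2/((k+1)D^2)\}$$
(Dedecker and Gouëzel, 2015, Theorem 2).

(F2) The expected number of visits of $S_t$ to a unit interval is bounded over all such intervals. The undershoot at the first passage below $-x$ converges in law as $x\to\infty$ (Feller, 1971, Chapter XI).

(F3) Consider a sum with iid symmetric signs in which at least $m$ coefficients have modulus at least $\delta$. It falls in a given open interval of length $2\delta$ with probability at most $m^{-1/2}$ (Erdős, 1945).

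**Excursions.** Limits are taken as $u\to\infty$, with an arbitrary $K\sim(\ln u)^2$. Because $K$ is arbitrary, the estimates remain uniformly valid when $u$ is replaced by $v\in[u/2,2u]$ with $K$ unchanged.

An *excursion* is an integer interval $(s,d]$ with $d\ge s+2$, $X_s\le K$, $X_d\le K$, and $X_t>K$ for $s<t<d$. Note that $X_d\ge K+\ln b$. Its *weight* is
$$H=\sum_{t=s+1}^d\ln(\alpha_1e_t^2+e^{K/2}).$$
Each term is at least $\max(K/2,\ln\|B_t\|)$.

An excursion is *regular* if $p\le d-s\le u$ and $\alpha_1e_t^2\ge e^{3K/4}$ throughout. For large $u$, a regular excursion has $G(s,d)\ge e^{H-1}$.

Let $R(v)$ be the probability that an excursion with $H>v$ has $s=0$. By stationarity, this is also the probability that one has $d=0$. Let $R^\circ(v)$ count regular excursions only, and let $\bar R(v)$ be the supremum of the first probability under $P_x$, $x\le K$. Put $\tau=\min\{t\ge1:X_t\le K\}$.

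**Lemma A.1.** *a. For large $u$, all $v\ge0$ and all $\ell\ge2$,*
$$\bar R(v)\le e^{CK-(\theta-C/u)\sqrt v},\qquad \sup_{x\le K}P_x(\tau\ge\ell)\le e^{CK-c\ell}.$$
*b. $R^\circ(u)\sim R(u)\sim c_*u^{-1/4}e^{-\theta\sqrt u}$.*

**Proof.**

**Claim (a).** We have $X_t-X_{t-1}-\eta_t=-\ln(1-e^{-X_t})$. Hence, on $\{\tau\ge\ell\}$,
$$0\le X_t-X_0-S_t\le C\ell e^{-K},\qquad t\le\ell.\tag{A.3}$$
Put $N=\ell/\kappa$, $\kappa_i=\kappa(\ell+1-i)/\ell$, and
$$T=\sum_{i=1}^\ell\kappa_i\eta_i=N^{-1}\sum_{t=1}^\ell S_t.$$
Under $\tilde P$, let $\nu_1,\dots,\nu_\ell$ be independent, with the law of $\nu_i$ reweighted by $A_i^{\kappa_i}e^{-\Lambda(\kappa_i)}$. Since $\Lambda(0)=\Lambda(\kappa)=0$, the trapezoid rule gives $\sum_i\Lambda(\kappa_i)=-NI+O(1/\ell)$. For events $\mathcal A$ determined by time $\ell$,
$$P(\mathcal A\mid X_0)=e^{-NI+O(1/\ell)}\,\tilde E[e^{-T};\mathcal A].\tag{A.4}$$

On $\{\tau=\ell\}$, term $t$ of $H$ is at most $X_t+C$. By (A.3), $H/N\le\kappa X_0+T+C+C\ell e^{-K}$. So for $\mathcal A\subset\{\tau=\ell,H>v\}$,
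$$P(\mathcal A\mid X_0)\le C\exp\{\kappa X_0-NI-v/N+C\ell e^{-K}\}\,\tilde P(\mathcal A).\tag{A.5}$$
Taking $v=0$ and summing gives the bound for $\tau$. For the other bound, use $C\ell e^{-K}\le N/u$ and
$$N(I-2/u)+v/N\ge(\theta-C/u)\sqrt v,$$
and sum the remaining factor $e^{-N/u}$ over $\ell$.

**Claim (b). Step 1: the length.** Put $N_0=\sqrt{u/I}$ and $z=(N-N_0)/\sqrt{N_0}$. Then
$$NI+u/N=\theta\sqrt u+I(N-N_0)^2/N.$$
Write $x_0=X_0-K\in[-K,0]$, and define the measure $\pi_K(dx)=e^{\kappa(K+x)}P(x_0\in dx)$ on this interval. By the Kesten–Goldie tail, $\pi_K$ gives bounded mass to unit intervals, and $\pi_K((-y,0])\to\kappa C_0y^+$ locally uniformly in $y$.

By (A.5), lengths with $|z|>\ln u$ contribute $o(u^{-j}e^{-\theta\sqrt u})$ for every $j$. From now on $|z|\le\ln u$, so $\ell$ is of order $\sqrt u$. By (A.5) we may also discard events whose $\tilde P$-probability is $o(u^{-j})$ for every $j$.

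**Step 2: reduction to the two ends.** Put $r=\lceil(\ln u)^3\rceil$ and $\zeta_t=\ln(\alpha_1\nu_t^2/A_t)$. Under $\tilde P$, the $\nu_t$ have uniformly bounded densities near zero. The variables $\eta_t$ and $\zeta_t$ have uniformly bounded exponential moments of some small order. Riemann sums, strict convexity of $\Lambda$, and $\int_0^\kappa\Lambda'=0$ give
$$\tilde ES_t=-N\Lambda(\kappa-t/N)+O(1)\ge c\min(t,\ell-t)-C,$$
$$\tilde ES_\ell=O(1),\qquad \tilde ET=NI+O(1),\qquad N^{-1}\sum_t\tilde E\zeta_t\to J.$$

Fix $\varepsilon\in(0,1)$. By union and Chernoff bounds, the following hold outside an event of the discardable size:

1. $|\nu_t|\ge e^{-K/10}$ for all $t\le\ell$.
2. $|N^{-1}\sum_t\zeta_t-J|<\varepsilon/2$.
3. $S_t>2K$ for $r<t\le\ell/2$, and $S_t-S_\ell>2K$ for $\ell/2<t<\ell-r$.
4. The first $r$ and last $r$ of the $|\eta_t|$ sum to at most $r^2$.

Since $\alpha_1e_t^2=(W_t-1)e^{\zeta_t}$, property 1 and $\tau=\ell$ make the excursion regular. They also give
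$$H/N=\kappa X_0+T+N^{-1}\sum_t\zeta_t+o(1).$$
Put $t_0=u/N-\kappa X_0-J$ and
$$M_1=\min_{1\le t\le r}S_t,\qquad M_0=\min_{1\le t\le r}(S_{\ell-t}-S_\ell)\le-\ln b.$$
For $\delta=\pm\varepsilon$ define
$$\mathcal A_\delta=\{x_0+M_1>-\delta,\ \ -\delta-M_0<x_0+S_\ell\le\delta,\ \ T>t_0-\delta\}.$$
By (A.3), when properties 1–3 hold,
$$\mathcal A_{-\varepsilon}\subset\{\tau=\ell,H>u,\text{ regular}\}\subset\{\tau=\ell,H>u\}\subset\mathcal A_\varepsilon.$$
On $\mathcal A_\delta$ we have $e^{-(T-t_0)}\le e$, so the exceptional event can be discarded there too. It remains to evaluate (A.4) for $\mathcal A_\delta$.

**Step 3: a local limit theorem.** Let $U=\sum_{r<i\le\ell-r}\eta_i(1,\kappa_i)$. Its covariance matrix divided by $N$ tends to the positive definite matrix
$$\Gamma=\int_0^\kappa\begin{pmatrix}1&s\\s&s^2\end{pmatrix}\Lambda''(s)\,ds=\begin{pmatrix}\mu_0+\mu_1&\kappa\mu_1\\\kappa\mu_1&\kappa^2\mu_1-2I\end{pmatrix}.$$
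Its determinant is $|\Gamma|=\kappa^2\mu_0\mu_1-2I(\mu_0+\mu_1)$. Let $\phi$ be the $N(0,\Gamma)$ density. Uniformly in $y\in\mathbb R^2$ and in rectangles $\mathcal Q$ within a bounded set,
$$N\tilde P(U\in y+\mathcal Q)=\operatorname{area}(\mathcal Q)\,\phi\big((y-\tilde EU)/\sqrt N\big)+o(1).\tag{A.6}$$

To prove this, note that the tilted laws of $\eta_t$ form a compact family of laws with densities. On any bounded set of frequencies $f$, their characteristic functions are therefore at most $e^{-cf^2}$ in modulus. Since $\sum_i(f_1+\kappa_if_2)^2\ge cN|f|^2$, the characteristic function of $U$ is at most $e^{-cN|f|^2}$ in modulus on bounded sets.

Fourier inversion, Lyapunov's central limit theorem and dominated convergence now give the analogue of (A.6) for integrable test functions with compactly supported Fourier transform. Such functions approximate the indicator of a rectangle in $L_1$ from above and below. This is the smoothing method of Stone (1965), and it proves (A.6).

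Condition on the first and last $r$ steps. By property 4 they shift $(S_\ell,T)$ by $o(\sqrt N)$. Also $K=o(\sqrt N)$ and $(t_0-NI)/\sqrt N=-2Iz+o(1)$. Apply (A.6) on successive intervals for $T$, with the summable weight $e^{-(T-t_0)}$. The conditional value of $N\tilde E[e^{-(T-t_0)};\mathcal A_\delta]$ is then, uniformly,
$$\mathbf 1\{x_0+M_1>-\delta\}\,\big\{e^\delta(M_0+2\delta)^+\phi(0,-2Iz)+o(1)\big\}.$$

**Step 4: the constant.** Up to total variation $O(r^2/\ell)$, the first $r$ steps are iid with tilt $\kappa$, and the last $r$ are iid without tilt. The two groups are independent. So $M_i$ converges in law to $M_i^\infty$, the infimum over times $t\ge1$ of a random walk with drift $\mu_i$.

This infimum equals the first step plus $\min(0,M')$, where $M'$ is an independent copy of it. Taking expectations gives $E(M_i^\infty)^+=\mu_i$.

The variables $\pi_K((-\delta-M_1,0])\le C(1+\eta_1^+)$ are uniformly integrable. Integrate against $\pi_K$, sum over $\ell$ (the mesh in $z$ is $1/(\kappa\sqrt{N_0})$), and let $\varepsilon\downarrow0$. Both $R(u)$ and $R^\circ(u)$ are then asymptotic to
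$$\kappa C_0\mu_0\mu_1e^Je^{-\theta\sqrt u}\,\frac{\kappa}{\sqrt{N_0}}\int e^{-Iz^2}\phi(0,-2Iz)\,dz.$$
The integrand is $(2\pi)^{-1}|\Gamma|^{-1/2}\exp\{-I\kappa^2\mu_0\mu_1z^2/|\Gamma|\}$. The integral therefore equals $(2\kappa\sqrt{\pi I\mu_0\mu_1})^{-1}$, which gives $c_*$. QED.

Fix $\gamma'\in(0,\gamma)$ and define
$$Z_t^+=\sup_{k\ge0}\{\Sigma(t,t+k)+\gamma'k\},\qquad Z_t^-=\sup_{k\ge0}\{\Sigma(t-k,t)+\gamma'k\}.$$

**Lemma A.2.** *a. Fix $L>0$ and $q\in(0,1]$. Uniformly in $k\le Lu$,*
$$P\big(\Sigma(0,k)+\gamma'k>u-\sqrt u,\ \text{all excursions meeting }(0,k]\text{ have }H\le qu\big)\le e^{-(\theta+o(1))\sqrt{u/q}}.$$
*b. For $z\ge0$, $P(Z_0^\pm>z)\le Ce^{-\theta\sqrt z/2}$ and $\sup_{x\le K}P_x(Z_0^+>z)\le Ce^{\kappa K-\theta\sqrt z/2}$.*

**Proof.**

**Claim (a).** Choose $m$ with $E\Sigma(0,m)<-\gamma'm$. Let $F$ be the sum over $i\le k/m$ of $\Sigma((i-1)m,im)$, each clipped to $[-mK^3,mK^3]$. For large $u$, $EF\le-\gamma'k+C$. By (F1),
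$$P(F-EF>u^{0.9})\le2\exp\{-cu^{0.8}/K^6\}.$$

If $\ln\|B_t\|>K^3$, then by (A.1) $t$ lies in an excursion with $H>K^3$. Subadditivity therefore gives
$$\Sigma(0,k)\le F+mK^3+\sum H\,\mathbf 1\{H>K^3\},$$
where the sum is over excursions meeting $(0,k]$. By Lemma A.1.a, except with probability $e^{-cu}$, all of these start in $[-u,k]$.

Fix $\theta'\in(0,\theta)$ and put $\psi=\theta'/\sqrt{qu}$ and $H'=H\,\mathbf 1\{K^3<H\le qu\}$. Set $H'=0$ if no excursion starts. Since $\psi H'\le\theta'\sqrt{H'}$, Lemma A.1.a gives
$$\sup_{x\le K}E_xe^{\psi H'}\le1+e^{CK-cK^{3/2}}.$$
Apply the strong Markov property at successive visits to $[0,K]$. The sum over starts in $[-u,k]$ then satisfies $E\exp\{\psi\sum H'\}\le2$. Outside the two exceptional events, the event in (a) requires $\sum H'>u-2u^{0.9}$. Apply Markov's inequality and let $\theta'\uparrow\theta$.

**Claim (b).** Take $\gamma''\in(\gamma',\gamma)$. Use (a) with $\gamma''$ and $q=1$, and use Lemma A.1.a for excursions with $H>u$. This gives
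$$P(\Sigma(0,k)+\gamma''k>u)\le Ce^{-0.9\theta\sqrt u},\qquad k\le u/(\gamma''-\gamma').$$
Set $u=z+(\gamma''-\gamma')k$ and sum over $k$. The bound under $P_x$ follows from (A.2), because our norm is equivalent to one that is monotone on nonnegative matrices. QED.

The next lemma attributes a large variance to one excursion. Put $g(d)=\gamma'|d|$ for $d\le0$ and $g(d)=Kd/2$ for $d>0$.

**Lemma A.3.** *Fix $\varepsilon>0$. Let $\mathcal E$ be the event that some excursion $(s,d]$ has $s<0$ and $H>u-\varepsilon\sqrt u+g(d)$. For large $u$,*
$$P(\sigma_1^2>e^u,\ \mathcal E^c)\le\exp\{-\theta\sqrt u-cu^{1/4}\}.$$

**Proof.** Put $L=17/\gamma'$. By Lemma A.2.b we may assume $Z_0^-\le16u$. Then, by (A.1), $\sigma_1^2>e^u$ forces $\Sigma(-k,0)>u-2\ln u$ for some $k\le Lu$.

By Lemmas A.2.a and A.1.a, we may further assume that an excursion meeting $(-k,0]$ has $H>63u/64$ and $s\ge-(L+1)u$. Splitting the product at its ends gives
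$$\Sigma(-k,0)\le Z_s^-+H-g(d)+Z_d^+.$$
For $d>0$ this uses the fact that each of the $d$ omitted terms of $H$ is at least $K/2$.

Put $j=\lceil\max(u-H,\varepsilon\sqrt u)\rceil\le u/64+1$. Then $H\ge u-j$, and on $\mathcal E^c$,
$$Z_s^-+Z_d^+\ge j-1-2\ln u>j/2.$$
Use the Markov property at $s$ when $Z_s^->j/4$, and at $d$ when $Z_d^+>j/4$. For given $s$ and $j$, the probability is at most
$$\exp\{CK-\theta\sqrt{u-j}-\theta\sqrt j/4\}\le\exp\{CK-\theta\sqrt u-\theta\sqrt j/10\},$$
since $\sqrt u-\sqrt{u-j}\le j/\sqrt u\le\sqrt j/7$. Sum over the $O(u^2)$ pairs $(s,j)$, all of which have $j\ge\varepsilon\sqrt u$. QED.

**Proof of Theorem 2.1.** Put $\lambda=\sqrt{I/u}$. By Lemma A.1.b, $R(u+w)\sim R(u)e^{-\lambda w}$ for $w=O(\sqrt u)$, and $R(u+w)\le CR(u)e^{-\lambda w/2}$ for $0\le w\le u$. Larger $w$ are negligible in the sums below by Lemma A.1.a.

**Step 1: upper bound.** We have
$$P(\mathcal E)\le\sum_{d\in\mathbb Z}R(u-\varepsilon\sqrt u+g(d))\sim e^{\varepsilon\sqrt I}\,\frac{R(u)}{\lambda\gamma'},$$
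because the terms with $d>0$ total $O(R(u)/(\lambda K))$. Apply Lemma A.3, and let $\varepsilon\downarrow0$ and $\gamma'\uparrow\gamma$.

**Step 2: lower bound.** We have $j^{-1}\Sigma(0,j)\to-\gamma$ almost surely (Furstenberg and Kesten, 1960). Since $\alpha_1>0$ and $\alpha_p+\beta_p>0$, a product of $2p$ consecutive $B_t$ almost surely has all entries positive. Splitting off such a product at each end shows that $j^{-1}\ln G(0,j)\to-\gamma$ in probability. By monotonicity in $X_0$, for any $\gamma''>\gamma$,
$$\inf_{x\ge K+\ln b}P_x\big(G(0,j)\ge e^{-\gamma''j}\big)\to1\qquad(j,K\to\infty).$$

For $\varepsilon\sqrt u\le j\le\sqrt u/\varepsilon$, let $\mathcal E_j$ be the event that a regular excursion ends at $-j$ with $H>u+\gamma''j+1+|\ln\omega|$, and that $G(-j,0)\ge e^{-\gamma''j}$. Each $\mathcal E_j$ implies $\sigma_1^2>e^u$. By the Markov property,
$$P(\mathcal E_j)\sim R(u)e^{-\lambda\gamma''j},\qquad P(\mathcal E_i\cap\mathcal E_j)\le uR(u)\bar R(u)\quad(i\ne j).$$
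Apply Bonferroni's inequality, and let $\varepsilon\downarrow0$ and $\gamma''\downarrow\gamma$. With Step 1 this gives $P(\sigma_1^2>e^u)\sim R(u)/(\lambda\gamma)$, which is the stated formula.

Finally, $\nu_t^2\sigma_t^2\le y_t^2\le\sigma_{t+1}^2/\alpha_1$, and $\nu_t$ is independent of $\sigma_t$. The tail of $\sigma_t^2$ is slowly varying, so that of $y_t^2$ is equivalent to it. QED.

For the remaining proofs, $\|\cdot\|$ on sequences is the $\ell_2$ norm. By the Cauchy–Schwarz inequality,
$$\|\rho(Y)-\rho(Y')\|_\infty\le4\|Y-Y'\|/\|Y\|.\tag{A.7}$$
Put $Y_t^{(d)}=e_tG(d,t-1)^{1/2}$ for $t>d$, and zero otherwise. Under $P_x$, $Y^{(0)}$ is the burst $Y^x$. It is square summable, because
$$\alpha_1(Y_t^{(0)})^2\le G(0,t)\le C\exp\{Z_0^+-\gamma't\}.\tag{A.8}$$

**Lemma A.4.** *Let (3) hold for $t>s$, with $\omega\ge0$ and $V_s\ge0$. Suppose $d\ge s+p$ and $\alpha_1e_t^2\ge\Theta\ge2$ for $s<t\le d+p$. Then $\sum_{s<t\le d}y_t^2\le2y_{d+1}^2/\Theta$, and for $t\ge d$,*
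$$0\le\sigma_{t+1}^2-\sigma_{d+1}^2G(d,t)\le\frac C\Theta\,\sigma_{d+1}^2G(d,t)+\omega\sum_{d<j\le t}G(j,t).$$

**Proof.** On $(s,d+p]$ we have $\sigma_{t+1}^2\ge\alpha_1y_t^2\ge\Theta\sigma_t^2$. This proves the first claim. It also gives, for $i\ge2$,
$$V_{d,i}=\sum_{j=i}^p(\alpha_jy_{d+i-j}^2+\beta_j\sigma_{d+i-j}^2)\le C\sigma_{d+1}^2.$$
The $(1,i)$ entry of $B_t\cdots B_{d+1}$ is zero if $t<d+i-1$. Otherwise it equals $G(d+i-1,t)\le G(d,t)/\Theta$. Now iterate (3) from time $d$. QED.

**Proof of Theorem 3.1.**

**Claim (a). Step 1: convergence.** Let $\mathcal Q_x$ be the law of $\rho(Y^x)$. Fix a large $k$, take $x$ much larger, and put $d=\min\{t:x+S_t\le k\}$.

For $t\le d+p$ we have $X_{t-1}\ge x+S_{t-1}>k+p\ln b$. Given the past, $\alpha_1e_t^2<e^{k/2}$ has probability at most $Ce^{k/4-X_{t-1}/2}$. By (F2), it occurs for some $t\le d+p$ with probability at most $Ce^{-k/4}$. Outside this event, Lemma A.4 with $\omega=0$ gives
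$$\|Y^{(0)}/\sigma_{d+1}-Y^{(d)}\|\le Ce^{-k/4}\|Y^{(d)}\|,\qquad |Y_t^{(0)}|/\sigma_{d+1}\ge|Y_t^{(d)}|.\tag{A.9}$$

Next, $W_d=e^{x+S_d}+D$ with $D=\sum_{j=1}^de^{S_d-S_j}$, and $ED\le C$ by (F2). Run a second chain $W'$ from $W_d'=e^{x+S_d}$ with the same shocks. Put $\Pi_j=e^{S_{d+j}-S_d}$. Then $W_{d+j}-W'_{d+j}=D\Pi_j$ and $W'_{d+j}\ge\max(1,be^k\Pi_j)$. Hence
$$\Delta:=\sum_{j\ge0}\ln\frac{W_{d+j}}{W'_{d+j}}\le D\sum_{j\ge0}\min(\Pi_j,e^{-k}/b).$$
Since $\sum_j\Pi_j<\infty$, $\Delta\to0$ in probability as $k\to\infty$, uniformly in $x$.

Each $(Y_t^{(d)})^2$ is a polynomial with nonnegative coefficients, of degree at most one in each $e_j^2$. Replacing $W$ by $W'$ therefore changes it by a factor in $[e^{-\Delta},1]$. The same comparison shows that $z\mapsto\mathcal Q_z$ is weakly continuous.

By (A.7), for all large $x$, $\mathcal Q_x$ is within Prokhorov distance $\varepsilon_k$ of $\int\mathcal Q_z\,P(x+S_d\in dz)$, where $\varepsilon_k\to0$. By (F2), this mixture converges as $x\to\infty$. So $\mathcal Q_x$ is Cauchy, and it converges because $\mathbb S$ is complete and separable.

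**Step 2: no atoms.** Given all $|\nu_t|$, $\rho(Y^x)(h)$ is a series in the iid symmetric signs $\operatorname{sgn}(\nu_t\nu_{t+h})$. This proves symmetry.

Fix $k$ and $m$. The variable $X_d\ge0$ is tight in $x$, and each $|Y_t^{(d)}|$ increases with $X_d$. By (A.9), there is $\delta>0$ such that, for all large $x$, at least $m$ coefficients of the series exceed $\delta$ with probability at least $1-Ce^{-k/4}$. By (F3), any atom of $\mathcal R(h)$ has mass at most $m^{-1/2}+Ce^{-k/4}$. Let $m,k\to\infty$.

**Claims (b) and (c).** Take $u=u_n$, $K=(\ln u)^2$ and $\lambda=\sqrt{I/u}$. Call $v=u+z/\lambda$, with $z$ fixed, a *level*. Lemma A.1 gives $nR(v)\to e^{-z}$ and $\bar R(v)\le n^{-1+o(1)}$.

**Step 1: a Poisson limit.** Let $\bar Y^{(d)}$ be $Y^{(d)}$ restricted to $t\le d+u$. To each excursion ending in $[1,n]$ attach the point $(\lambda(H-u),\rho(\bar Y^{(d)}))$.

Given the past at $d$, we have $X_d\in[K+\ln b,K]$, so $|Y_{d+1}^{(d)}|\to\infty$ in probability. By (A.8) and Lemma A.2.b, $\|Y^{(d)}-\bar Y^{(d)}\|\le1$ with conditional probability tending to one. By (a), the conditional law of $\rho(\bar Y^{(d)})$ thus tends uniformly to that of $\mathcal R$. For continuity sets $\mathcal F$, the expected number of points in $(z,\infty)\times\mathcal F$ therefore tends to $e^{-z}P(\mathcal R\in\mathcal F)$.

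Cut $[1,n]$ into segments of length $\lfloor\sqrt n\rfloor$. Delete the final incomplete segment, the irregular excursions, and those ending within $u^2$ of a segment boundary. The expected number of deleted points above any level tends to zero.

The remaining points in different segments depend on stretches of $(W_t,\nu_t)$ at least $u^2$ apart. By (F1), the segments are iid up to total variation $C\sqrt n\,e^{-cu^2}\to0$. The expected number of pairs of points above a level that share a segment is at most $n^{3/2}n^{-2+o(1)}$.

The points therefore converge to a Poisson process with intensity $e^{-z}dz\otimes\operatorname{Law}(\mathcal R)$. In particular, the highest point converges to $(\mathcal G,\mathcal R)$. Denote its excursion by $(s_n,d_n]$ and its weight by $H_n$.

**Step 2: the highest burst.** After any excursion, the following hold with conditional probability tending to one:
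$$\alpha_1e_t^2\ge e^{3K/4}\ \ (d<t\le d+p),\qquad \sum_{d<t\le d+u}e_t^2\,\omega\sum_{d<j<t}G(j,t-1)\le e^{u/2}.$$
The first follows from $X_{t-1}\ge K+p\ln b$. For the second, the sum is bounded in the stationary process by $\sum_{d<t\le d+u}y_t^2$, so (A.2) and Theorem 2.1 apply.

The expected number of excursions above a level is bounded. Hence, with probability tending to one, both statements hold for the highest excursion, it is regular, and $(s_n,d_n+u]\subset[1,n]$. Then $\sigma_{d_n+1}^2\ge\omega e^{H_n-1}$, and Lemma A.4 gives
$$\big\|(y_t)_{s_n<t\le d_n+u}/\sigma_{d_n+1}-\bar Y^{(d_n)}\big\|=o_p(\|\bar Y^{(d_n)}\|),\qquad \|\bar Y^{(d_n)}\|\overset p\to\infty.\tag{A.10}$$

**Step 3: all other times.** Fix a level $v$ and $\varepsilon>0$. Since $ne^{-\theta\sqrt v}=O(u^{1/4})$, Lemma A.3 can be summed over $t\le n$. With probability tending to one, each $t\le n$ with $\sigma_{t+1}^2>e^v$ has an excursion satisfying
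$$s<t,\qquad H>v-\varepsilon\sqrt v+g(d-t).\tag{A.11}$$
Excursions ending outside $[1,n]$ satisfy (A.11) for some such $t$ with probability $O(\sqrt u\,R(u))\to0$.

Use a fine grid of levels and $\alpha_1y_t^2\le\sigma_{t+1}^2$ to get $\ln\max_ty_t^2\le H_n+o_p(\sqrt u)$. Step 2 gives the reverse inequality, so
$$\ln\max_{t\le n}y_t^2=H_n+o_p(\sqrt u).\tag{A.12}$$

The two highest Poisson points have distinct heights almost surely. So, given $\delta>0$, there are $\varepsilon>0$ and finitely many levels with the following property. With limiting probability at least $1-\delta$, one of these levels $v$ has $H_n>v+\varepsilon\sqrt v$, while all other excursions ending in $[1,n]$ have $H\le v-\varepsilon\sqrt v$.

For this $v$, only the highest excursion can satisfy (A.11). Since $H_n-v=O_p(\sqrt u)$, it does so only for $t\in(s_n,d_n+u]$, with probability tending to one. Therefore
$$\alpha_1\sum_{t\le n,\ t\notin(s_n,d_n+u]}y_t^2\le\sum_{t\le n}\sigma_{t+1}^2\mathbf 1\{\sigma_{t+1}^2\le e^v\}.$$
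For each fixed level, slow variation and Theorem 2.1 bound the mean of the right side by
$$n\int_0^{e^v}P(\sigma_1^2>x)\,dx\sim ne^vP(\sigma_1^2>e^v)=O(\sqrt u\,e^v).$$
This is negligible against $\sigma_{d_n+1}^2\ge\omega e^{v+\varepsilon\sqrt v-1}$. As $\delta$ is arbitrary, (A.10) holds with the whole sample in place of the window. That proves (c). With (A.7), (A.12) and Step 1, it proves (b). QED.

**Proof of Theorem 4.1.** The expected number of excursions above a level that end within $u_n+1$ of a bootstrap block boundary is $O(u_n/b_n)\to0$. By the proof of Theorem 3.1.c, the block $\mathcal B$ with the largest sum of squares therefore carries a fraction $1-o_p(1)$ of $\sum_ty_t^2$. Its multiplier $\xi^*$ is independent of the data and has the law of $\xi_1$.

By the Cauchy–Schwarz inequality,
$$\max_{h<n}|\hat\rho_n^{(dw)}(h)-\xi^*\hat\rho_n(h)|\le\left\{\frac{\sum_t(\varphi_t-\xi^*)^2y_t^2}{\sum_ty_t^2}\right\}^{1/2}+\max_{h<n}\Big|\frac1n\sum_{t>h}\varphi_t\Big|.\tag{A.13}$$
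Given the data, the expression in braces has mean $2\sum_{t\notin\mathcal B}y_t^2/\sum_ty_t^2=o_p(1)$. The last term is $O_p(\sqrt{b_n/n})$ by Kolmogorov's inequality. So (A.13) is $o_p(1)$.

All penalties are at most $\{\bar{\mathcal L}_n\max(2,\ln n)\}^{1/2}=o(\sqrt n)$. Hence a statistic evaluated at its own automatic lag differs by $o(\sqrt n)$ from its value at $\bar{\mathcal L}_n$. In every case, the observed and bootstrapped statistics thus satisfy
$$\hat{\mathcal T}_n^{(dw)}=|\xi^*|\,\hat{\mathcal T}_n+o_p(\sqrt n).$$
Moreover, $\hat{\mathcal T}_n/\sqrt n\ge|\hat\rho_n(1)|\overset d\to|\mathcal R(1)|$, which is positive almost surely. So $\hat{\mathcal T}_n^{(dw)}/\hat{\mathcal T}_n-|\xi^*|\overset p\to0$.

Since $P(|\xi_1|=1)=0$, the conditional probability that $\hat{\mathcal T}_n^{(dw)}\ge\hat{\mathcal T}_n$ tends in probability to $P(|\xi_1|>1)$. The p-value $\hat p_n$ differs from it by $O_p(M_n^{-1/2})$. QED.

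## References

Basrak, B., R. A. Davis and T. Mikosch (2002). Regular variation of GARCH processes. *Stochastic Process. Appl.* 99.

Bougerol, P. and N. Picard (1992). Strict stationarity of generalized autoregressive processes. *Ann. Probab.* 20.

Cavaliere, G., I. Georgiev and A. M. R. Taylor (2013). Wild bootstrap of the sample mean in the infinite variance case. *Econometric Rev.* 32.

Collamore, J. F. (2009). Random recurrence equations and ruin in a Markov-dependent stochastic economic environment. *Ann. Appl. Probab.* 19.

Darling, D. A. (1952). The influence of the maximum term in the addition of independent random variables. *Trans. Amer. Math. Soc.* 73.

Davis, R. A. and T. Mikosch (1998). The sample autocorrelations of heavy-tailed processes with applications to ARCH. *Ann. Statist.* 26.

Dedecker, J. and S. Gouëzel (2015). Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electron. Commun. Probab.* 20. Theorem number as in arXiv:1412.1794.

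Duffy, K. R. and S. P. Meyn (2014). Large deviation asymptotics for busy periods. *Stochastic Systems* 4.

Dyszewski, P. (2016). Iterated random functions and slowly varying tails. *Stochastic Process. Appl.* 126.

Engle, R. F., E. Ghysels and B. Sohn (2013). Stock market volatility and macroeconomic fundamentals. *Rev. Econ. Statist.* 95.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Francq, C., B. M. Kandji and J.-M. Zakoïan (2024). Inference on GARCH-MIDAS models without any small-order moment. *Econometric Theory* 40, 1422–1455.

Furstenberg, H. and H. Kesten (1960). Products of random matrices. *Ann. Math. Statist.* 31.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1.

Hill, J. B. and K. Motegi (2020). A max-correlation white noise test for weakly dependent time series. *Econometric Theory* 36. arXiv:1602.04107.

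Kandji, B. M. (2023). Exponential control of the trajectories of iterated function systems with application to semi-strong GARCH(P,Q) models. *J. Appl. Probab.* 60.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.

Meyn, S. P. and R. L. Tweedie (1993). *Markov Chains and Stochastic Stability*. Springer.

Mikosch, T. and C. Stărică (2000). Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. *Ann. Statist.* 28.

Perfilev, E. and V. Wachtel (2018). Local asymptotics for the area under the random walk excursion. *Adv. Appl. Probab.* 50.

Roitershtein, A. (2007). One-dimensional linear recursions with Markov-dependent coefficients. *Ann. Appl. Probab.* 17.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36.

Veraverbeke, N. (1977). Asymptotic behaviour of Wiener–Hopf factors of a random walk. *Stochastic Process. Appl.* 5.
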